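\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf The Large $D$ Expansion of Perturbative Permutation Invariant Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a large $D$ expansion for the general polynomial perturbation of the 13-parameter permutation invariant Gaussian model of a $D\times D$ matrix, and we determine its leading order. We work in formal perturbation theory, keep the quadratic Gaussian parameters fixed and positive definite, and define couplings by normal ordering in the interacting theory. The coupling of a graph with $v$ nodes is scaled by $D^{-(v-c)/2}$, where $c\in\{0,1,2\}$ measures its connectivity. This scaling describes exactly the models whose connected correlators are bounded operators in every channel. Diagrams have weight $D^{2-\omega}$ with $\omega\ge0$. For 2-connected interactions, $\omega$ bounds the rank of the fundamental group of a two-dimensional complex, which for traces is 't~Hooft's surface. After Tutte decomposition of the interactions, the leading diagrams are connected sums of planar diagrams, melons and diagrams of a scalar integral. The leading order thus reduces to a planar $O(D)$ invariant multi-matrix model, a finite-dimensional integral and an explicit polynomial, coupled only through their two-point function. As an application, a one-matrix model with a complete graph interaction on four distinct indices has a melonic limit, with no counterterms.
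\end{abstract}

\tableofcontents

\section{Introduction}

Matrices whose rows and columns are labelled by an unordered list of objects occur in computational linguistics \cite{LMT}, in finance and in neural networks (see \cite{Review}). Their natural symmetry is $M_{ij}\to M_{\sigma(i)\sigma(j)}$ with $\sigma\in S_D$. The invariant polynomials are labelled by directed multigraphs $T$:
\begin{equation}
\cO_T(M)=\sum_{i:\,\mathrm{nodes}(T)\to\{1,\dots,D\}}\ \prod_{\text{edges }u\to u'}M_{i(u)\,i(u')}\,.
\end{equation}
Ramgoolam \cite{R} solved the general Gaussian model with this symmetry, which has 13 parameters. He proposed perturbing it by the 348 cubic and quartic invariants. He also asked whether the large $D$ expansion of permutation invariant models has a two-dimensional geometry, as 't~Hooft's expansion \cite{tHooft} does for continuous symmetry.

Several partial results are known. Large $D$ factorisation was proved at a Gaussian point in \cite{BPR}. Traffic probability computes limits of $\cO_T$ for Wigner, rotationally invariant and related ensembles \cite{Male,GJKP}, and \cite{KTV} gives graph-theoretic bounds on cumulants which imply the semicircle law. Particular models with both trace and entrywise interactions were analysed in \cite{CKPR,AHHM}, and one with non-pairwise index contractions in \cite{LS}. We know of no large $D$ expansion for general graph interactions.

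There are two difficulties. A general $T$ does not give a ribbon vertex, so Euler's formula is not available. Moreover, subgraphs of one interaction acquire expectation values from the others, and these spoil the natural scaling of the bare couplings. We overcome the second difficulty by using \emph{dressed} couplings, defined by normal ordering in the interacting theory. We overcome the first by counting sources and sinks of index lines, in the manner of Morse theory.

All our statements concern formal power series in the couplings, with the quadratic Gaussian parameters fixed and positive definite. The results are as follows.
\begin{itemize}
\item Scale the dressed coupling of each $T$ by $D^{-a(T)}$, with $a(T)$ as in (\ref{defa}). The generating function $\Phi$ of the connected correlators then has an expansion in powers $D^{2-\omega}$, $\omega\in\frac12\mathbb Z_{\ge0}$. The dressed couplings obey this scaling if and only if the connected correlators with at least two legs are bounded operators in every channel. No exponent can be lowered, already when the Gaussian entries are independent and identically distributed (Theorem \ref{thm:exp}).
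\item Only 2-connected graphs survive at order $D^2$. Their diagrams are two-dimensional complexes whose fundamental groups need at most $\omega$ generators (Proposition \ref{prop:pi}).
\item After Tutte decomposition of the vertices, the leading diagrams are connected sums of planar diagrams, scalar diagrams, melons and mass insertions (Theorem \ref{thm:lead}). Their sum is the stationary value of a function of finitely many variables (Theorem \ref{thm:sol}).
\item A model with one \emph{bare} interaction of each of the three kinds is solved explicitly at leading order (Theorem \ref{thm:ex}). A special case is a one-matrix model whose two-point function obeys $G=1+\frac12\lambda^2G^6$.
\end{itemize}

Melonic limits are familiar from tensor models \cite{BGRR} and from models with large spin representations \cite{BLM}. A tensor model mixing melonic and planar diagrams appears in \cite{BDR}, and the reduction of tensor interactions to trees of simpler ones in \cite{Bonzom}. Here these structures come from a single matrix, and the list of possibilities is complete. We use four classical tools: vertex renormalisation \cite{Wortis}, $st$-numberings \cite{LEC}, Tutte's decomposition \cite{Tutte,CE} and the two-particle irreducible effective action \cite{CJT}. Our power counting is related to the bounds on graph sums in \cite{MS} and to the use of vertex separators in \cite{AMP}.

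Section \ref{sec:models} defines the models and their dressed couplings. Section \ref{sec:exp} establishes the expansion and its geometry. The leading diagrams are classified in Section \ref{sec:lead} and summed in Section \ref{sec:sum}. Section \ref{sec:ex} gives examples. Two diagrammatic lemmas are proved in the appendices.

\section{General interacting permutation invariant matrix models}\label{sec:models}

Graphs $T$ have \emph{nodes} and \emph{edges}. They may have loops and multiple edges, but no isolated nodes. Feynman diagrams have \emph{vertices} and \emph{propagators}. Each vertex is a copy of some graph $T$, whose edges are the \emph{legs} of the vertex. Directions of edges are ignored in all questions of connectivity. At each order of perturbation theory we take $D$ large enough for the relevant $\cO_T$ to be linearly independent.

\subsection{Graphs and tame tensors}

Let $T$ have $v(T)$ nodes and at least two edges. For a splitting of its edges into non-empty sets $I,J$, let $s(I,J)$ be the number of nodes which meet both. Define
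\begin{equation}\label{defa}
c(T)=\min_{I,J}s(I,J)\,,\qquad a(T)=\frac{v(T)-c(T)}2\,.
\end{equation}
Taking $I$ to be one edge shows that $c\le2$. We have $c=2$ exactly when $T$ is connected and has no loop or cut node, and we then call $T$ \emph{2-connected}. For a cycle of length $n$, $a=n/2-1$ is 't~Hooft's exponent. Merging two nodes lowers $v$ by one and changes $c$ by at most one. Therefore
\begin{equation}\label{mono}
v-c\ \text{ and }\ v+c\ \text{ do not increase when nodes are merged.}
\end{equation}

A graph with $n$ numbered edges is a set partition of the $2n$ indices of a tensor in $(\mathbb R^{D\times D})^{\otimes n}$. Let $\delta_T$ be the product of Kronecker deltas imposing its equalities. An $S_D$ invariant tensor has an expansion $A=\sum_TA_T\delta_T$. We write $A[T]$ for its entry at indices whose equalities are exactly those of $T$.

\begin{lemma}\label{lem:tame}
For a sequence of invariant tensors with $n\ge2$ legs, the following are equivalent as $D\to\infty$:
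\begin{enumerate}
\item[(i)] $A_T=O(D^{-a(T)})$ for all $T$;
\item[(ii)] $A[T]=O(D^{-a(T)})$ for all $T$;
\item[(iii)] for every splitting $I,J$ of the legs, $A$ has bounded norm as an operator from $(\mathbb R^{D\times D})^{\otimes I}$ to $(\mathbb R^{D\times D})^{\otimes J}$.
\end{enumerate}
We call such a sequence \emph{tame}.
\end{lemma}

\begin{proof}
The entry $A[T]$ is the sum of $A_{T'}$ over all $T'$ from which $T$ arises by merging nodes. M\"obius inversion and (\ref{mono}) show that (i) and (ii) are equivalent. The operator $\delta_T$ has norm $D^{(v-s(I,J))/2}\le D^{a(T)}$, so (i) implies (iii).

Assume (iii), and choose $I,J$ with $s(I,J)=c(T)$. Give the nodes of $T$ disjoint ranges of index values, of size one for shared nodes and of size $\lfloor D/v\rfloor$ for the others. Let $L\asymp D^{v-c}$ be the product of the sizes. Pairing $A$ with the indicator vectors of the allowed index values on $I$ and on $J$ gives $L\,A[T]$. The product of the norms of these vectors is $L^{1/2}$. This proves (ii).
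\end{proof}

\subsection{The Gaussian propagator}

Under $S_D$ the matrix space decomposes as $2V_0\oplus3V_H\oplus V_2\oplus V_3$. The model of \cite{R} has two linear parameters, which we remove by shifting $M$. Its quadratic parameters form positive definite matrices $\Lambda_{V_0},\Lambda_H,\Lambda_{V_2},\Lambda_{V_3}$ of sizes $2,3,1,1$, which we keep independent of $D$. The covariance $C$ acts by their inverses in an orthonormal basis, so $C$ and $C^{-1}$ have bounded norm. Lemma \ref{lem:tame} gives
\begin{equation}\label{prop}
C_{ij,kl}=C^+\delta_{ik}\delta_{jl}+C^-\delta_{il}\delta_{jk}+\sum_{c(T)\le1}\gamma_T(D)\,D^{-a(T)}(\delta_T)_{ij,kl}
\end{equation}
with bounded $\gamma_T$. The terms in the sum have rank at most $D$, so they vanish on $V_2$ and $V_3$. These irreducible representations consist of symmetric and antisymmetric matrices respectively, whence
\begin{equation}
C^\pm=\tfrac12\big(\Lambda_{V_2}^{-1}\pm\Lambda_{V_3}^{-1}\big)\,.
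\end{equation}
By Section 3 of \cite{R}, the entries of $C$ are rational in $D$, $\sqrt{D-1}$ and $\sqrt{D-2}$. The bounded functions $\gamma_T$ are therefore convergent power series in $D^{-1/2}$.

\subsection{Definition of the dressed couplings}

Let $U=\sum_{k\ge1}t^kU_k$, where $t$ is a formal parameter. Each $U_k$ is an invariant polynomial whose degree is bounded independently of $D$. Its coefficients may depend on $D$ in any way. With $\la\cdot\ra_0$ the Gaussian average, put
\begin{equation}
\cZ=\la e^U\ra_0\,,\qquad\la f\ra=\cZ^{-1}\la fe^U\ra_0\,.
\end{equation}
The \emph{dressed couplings} $g_T$ are defined by
\begin{equation}\label{dressed}
W(Y):=\la U(M+Y)-U(M)\ra=(\text{linear in }Y)+\sum_Tg_T\,D^{-a(T)}\,\cO_T(Y)\,,
\end{equation}
where $T$ runs over graphs with at least two edges. Up to a constant, $U$ is thus the normal ordering of $W$ in the interacting theory.

No model is lost in this parametrisation. Modulo constants, the coefficient of $t^k$ in $W$ is $\la U_k(M+Y)\ra_0$ plus terms determined by $U_1,\dots,U_{k-1}$. Gaussian averaging is invertible on polynomials of bounded degree. So $U\mapsto W$ is a bijection modulo constants, and it preserves any bound on the degree.

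A \emph{block} is a connected Feynman diagram with at least two propagators, no propagator from a vertex to itself, and no cut vertex. Equivalently, it is connected, it has at least two propagators, and any two of them lie on a common cycle. Define
\begin{equation}
\Phi(g)=\text{the sum of all blocks with propagator $C$ and interaction $W$},
\end{equation}
with the usual symmetry factors. Let $\kappa_n$ be the $n$th cumulant tensor of $M$ under $\la\cdot\ra$. Put $\tilde\kappa_2=\kappa_2-C$, and $\tilde\kappa_n=\kappa_n$ for $n>2$.

\begin{lemma}\label{lem:vr}
For every $T$ with $n\ge2$ edges,
\begin{equation}\label{cum}
\delta_T\cdot\tilde\kappa_n=D^{a(T)}\,\frac{\partial\Phi}{\partial g_T}\,,
\end{equation}
where the dot contracts all indices. The relative entropy with respect to the Gaussian model is
\begin{equation}\label{ent}
\la U\ra-\log\cZ=\tfrac12\la M\ra\cdot C^{-1}\la M\ra+\Big(\sum_Tg_T\frac{\partial}{\partial g_T}-1\Big)\Phi\,.
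\end{equation}
\end{lemma}

This is the vertex renormalisation of \cite{Wortis}; a proof is given in Appendix \ref{app:vr}. Apart from the mean, which plays no further role, all correlators are encoded in $\Phi$.

\section{The large $D$ expansion}\label{sec:exp}

\subsection{Faces and sweeps}

Expand each propagator by (\ref{prop}), and regard each term of the last sum as an additional vertex with two legs. Every propagator then has two \emph{strands}, which join the two ends of one leg to the two ends of another. The nodes of all the vertices, joined by the strands, form a graph. We call its connected components \emph{faces}. Each face carries one free index. A diagram with $F$ faces and vertices $T_\alpha$ is therefore proportional to
\begin{equation}\label{omega}
D^{F-\sum_\alpha a(T_\alpha)}=:D^{2-\omega}\,.
\end{equation}

For diagrams which are not blocks, $\omega$ can be negative. Let $T$ be a triangle with a further triangle erected on each side, so that $v=6$ and $a=2$. Gluing a triangle vertex to each of its three outer triangles gives $D^{6-2-3/2}=D^{5/2}$. This is why we use dressed couplings.

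A \emph{sweep} is an ordering of the vertices in which every vertex but the first has an earlier neighbour, and every vertex but the last has a later neighbour. We use the following theorem \cite{LEC}: \emph{a connected graph with no cut vertex has a sweep from any vertex to any of its neighbours.}

A sweep directs all strands from earlier to later vertices. A node is a \emph{source} if all its strands leave it, and a \emph{sink} if they all enter it. Every face has at least one source and one sink. For a vertex $\alpha$ other than the first and last, let $s_\alpha$ be the number of nodes shared by its incoming and outgoing legs. These shared nodes are the only nodes of the diagram which are neither sources nor sinks.

\subsection{Existence and optimality}

\begin{theorem}\label{thm:exp}
Consider the formal models of Section \ref{sec:models}, with fixed positive definite $\Lambda$'s.
\begin{enumerate}
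\item[(a)] Every block satisfies $2-\omega\le\min_\alpha c(T_\alpha)$. Consequently, coefficient by coefficient in the dressed couplings,
\begin{equation}\label{expansion}
\Phi=\sum_{\omega\in\frac12\mathbb Z_{\ge0}}D^{2-\omega}\,\Phi_\omega(g)\,,\qquad\frac{\partial\Phi}{\partial g_T}=O(D^{c(T)})\,.
\end{equation}
The leading term $\Phi_0$ depends only on $\Lambda_{V_2}$, $\Lambda_{V_3}$ and the couplings of 2-connected graphs.
\item[(b)] For each $k$, the $g_T$ are bounded in $D$ through order $t^k$ if and only if the $\kappa_n$ with $n\ge2$ are tame through order $t^k$.
\item[(c)] Let $C$ be the identity. For every $T$ and $k\ge1$, the coefficient of $g_T^{2k}$ in $\Phi$ is at least a positive constant times $D^{c(T)}$. Lowering $a(T)$ by any amount therefore produces arbitrarily high powers of $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix a vertex $\alpha$ and a splitting $I,J$ of its legs with $s(I,J)=c(T_\alpha)$. Replace $\alpha$ by two vertices, carrying the subgraphs $I$ and $J$. Together they have $v(T_\alpha)+c(T_\alpha)$ nodes, and the number of faces does not decrease. If we join the new vertices by an extra line, the resulting graph has no cut vertex. So there is a sweep from one to the other. Counting sources and sinks,
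\[
2F\le v(T_\alpha)+c(T_\alpha)+\sum_{\beta\ne\alpha}\big(v(T_\beta)-s_\beta\big)\le2c(T_\alpha)+2\sum_\beta a(T_\beta)\,.
\]
This is the inequality. Each monomial in the couplings comes from finitely many diagrams, so (\ref{expansion}) follows. A diagram containing a vertex with $c\le1$, including those from (\ref{prop}), is $O(D)$.

(b) Suppose that the couplings are bounded. By (\ref{cum}) and (a), $\delta_T\cdot\tilde\kappa_n=O(D^{(v+c)/2})$. By M\"obius inversion and (\ref{mono}), the same bound holds when the sum is restricted to distinct indices on the nodes. Dividing by the number of terms gives $\tilde\kappa_n[T]=O(D^{-a(T)})$.

For the converse we use induction on $k$. Let $\Gamma_n=\nabla^nW(0)$. The blocks with two vertices contribute $C^{\otimes n}\Gamma_n$ to $\tilde\kappa_n$ in (\ref{cum}). At order $t^k$ the other blocks involve only couplings of lower order, so their contribution is tame by the argument just given. Hence $C^{\otimes n}\Gamma_n$ is tame at order $t^k$. Since $C^{-1}$ is bounded, so is $\Gamma_n$, by Lemma \ref{lem:tame}(iii).

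(c) All amplitudes are non-negative. Choose $I,J$ with $s(I,J)=c(T)$. Arrange $2k$ copies of $T$ in a circle and glue neighbours alternately along $I$ and along $J$, each leg to its own copy. This is a block with $F=c+k(v-c)=c+2ka$.
\end{proof}

If $T$ is 2-connected, merging nodes strictly lowers $v+c$. The proof of (b) then gives
\begin{equation}\label{limcum}
\lim_{D\to\infty}D^{a(T)}\,\tilde\kappa_n[T]=\frac{\partial\Phi_0}{\partial g_T}\,.
\end{equation}
Here the couplings may depend on $D$, provided that they are bounded and that the 2-connected ones converge.

\subsection{Two-dimensional geometry}

From now on all vertices are 2-connected. Let a face $x$ have $n_x^+$ sources and $n_x^-$ sinks in a given sweep of a block. Since $\sum_x(n_x^++n_x^-)=\sum_\alpha v(T_\alpha)-\sum'_\alpha s_\alpha$, we obtain
\begin{equation}\label{morse}
2\omega=\sum_x(n_x^++n_x^--2)+{\sum_\alpha}'(s_\alpha-2)\,.
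\end{equation}
The prime omits the first and last vertices. Every term on the right is non-negative.

Take the cone over each graph $T_\alpha$, and glue the edges of the bases in pairs as the propagators prescribe. This gives a two-dimensional complex $\Delta$. If all the $T_\alpha$ are cycles, the cones are polygons, $\Delta$ is 't~Hooft's surface, and (\ref{omega}) says that $\omega=2-\chi(\Delta)$. In that case $\omega$ is the least number of generators of $\pi_1(\Delta)$.

\begin{proposition}\label{prop:pi}
For every block with 2-connected vertices, $\pi_1(\Delta)$ is generated by at most $\omega$ elements.
\end{proposition}

\begin{proof}
Joining each apex to the midpoints of its base edges draws the Feynman graph in $\Delta$. The complex is obtained from this graph by attaching a cone over each face. So $\pi_1(\Delta)$ is the fundamental group of the Feynman graph modulo the closed walks in the faces.

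Fix a sweep and add the propagators in the order of their later ends. Suppose that the incoming legs at $\alpha$ form $b_\alpha$ connected subgraphs of $T_\alpha$. Add them so that all but $b_\alpha$ of them share a node with a leg already added at $\alpha$. The first leg attaches $\alpha$, and each further leg adds one generator.

Consider a leg which shares a node $u$ with an earlier one. If its strand at $u$ closes a cycle in a face, the new generator is redundant. Otherwise the strand joins two parts of a face $x$, each containing a source. This happens at most $n_x^+-1$ times for each $x$. So $\sum_x(n_x^+-1)+\sum'_\alpha(b_\alpha-1)$ generators suffice, because $b_\alpha=1$ at the last vertex.

Since $c(T_\alpha)=2$, each of the $b_\alpha$ subgraphs contains two shared nodes, so $b_\alpha\le s_\alpha/2$. Averaging the resulting bound with that for the reversed sweep gives $\omega$, by (\ref{morse}).
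\end{proof}

\section{Leading diagrams in terms of elementary graphs}\label{sec:lead}

We call a diagram \emph{leading} if $\omega=0$. A \emph{bond} is a graph with two nodes joined by parallel edges, and a \emph{digon} is a bond with two edges. The \emph{elementary} graphs are the cycles and bonds with at least three edges, and the simple 3-connected graphs. The last have at least four nodes, all of degree at least three.

The \emph{2-sum} of two graphs identifies an edge of one with an edge of the other and deletes this \emph{virtual} edge. Tutte's theorem \cite{Tutte,CE} states that \emph{every 2-connected graph with at least three edges is obtained by 2-sums from a tree of elementary pieces, in which no two cycles and no two bonds are adjacent.}

We \emph{expand} a diagram by replacing each vertex other than a digon by its tree of pieces, with a \emph{virtual propagator} for each 2-sum. The original propagators are called real. Since $v-2$ is additive under 2-sums, $\omega$ is unchanged. The expansion of a block is a block. Indeed, after one piece is deleted, each remaining branch of its tree has a real leg, which joins it to the connected remainder of the diagram. It therefore suffices to classify blocks whose vertices are digons or elementary.

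To form a \emph{connected sum} of two diagrams, choose a propagator in each and a matching between their strands. Cut both and rejoin the halves across the two diagrams, following the matching. A \emph{closed digon} is a digon whose legs are joined to each other. A diagram is \emph{prime} if it is a closed digon, or a block which cannot be disconnected by cutting two propagators.

\begin{theorem}\label{thm:lead}
A block whose vertices are digons or elementary graphs is leading if and only if it is an iterated connected sum of prime diagrams of the following kinds:
\begin{itemize}
\item \emph{digon}: a closed digon with two faces;
\item \emph{planar}: all vertices are cycles, and $\Delta$ is a sphere;
\item \emph{scalar}: all vertices are bonds, and there are two faces;
\item \emph{melon}: two 3-connected vertices, with all legs glued by a graph isomorphism.
\end{itemize}
\end{theorem}

The rest of this section gives the proof.

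\subsection{Reduction to prime diagrams}

\begin{lemma}\label{lem:tight}
A leading block has the following properties.
\begin{enumerate}
\item[(i)] Distinct nodes of a vertex lie in distinct faces.
\item[(ii)] A face remains connected when one node is deleted, and every strand lies on a cycle of its face.
\item[(iii)] Suppose that the vertices other than $\alpha$ are divided into two connected sets $A,B$, both adjacent to $\alpha$. Then the legs of $\alpha$ leading to $A$ and those leading to $B$ share exactly two nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{morse}), in every sweep each face has one source and one sink, and every $s_\alpha$ equals two. If $\alpha$ comes first, all its nodes are sources, which gives (i). If $\alpha$ comes last, each node outside $\alpha$ can be joined to the source of its face without passing through $\alpha$. This gives the first part of (ii). The second follows because every node has at least two strands.

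For (iii), contract $B\cup\{\alpha\}$ to a point. The result has no cut vertex, so it has a sweep ending at that point, and this orders $A$. Order $B$ similarly, by contracting $A\cup\{\alpha\}$ and starting there. Then $A,\alpha,B$ is a sweep, and $s_\alpha=2$.
\end{proof}

Suppose that two propagators $e,f$ disconnect a leading block. By (i) and (ii), the two faces through $e$ are distinct and both pass through $f$. Cut $e$ and $f$ and close up each side, matching the faces. This writes the block as a connected sum of two diagrams, each a block or a closed digon. They satisfy $F_1+F_2\ge F+2$, so $\omega_1+\omega_2\le0$. A closed digon has $\omega=2-F\ge0$, so both diagrams are leading.

Conversely, a connected sum of two such leading diagrams is a block. By (ii) it has $F=F_1+F_2-2$, so it is leading. The four kinds in the theorem have $\omega=0$ by inspection.

It remains to show that a leading prime block is planar, scalar or a melon. It contains no digon, since the two propagators at a digon would disconnect it.

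\subsection{Prime diagrams with a 3-connected vertex}

Let $\alpha$ be a 3-connected vertex. It has at least six legs. If two complementary sets of its legs share only two nodes, one of the sets is a single leg.

Let $H$ be the Feynman graph with $\alpha$ deleted. The \emph{weight} of a subset of $H$ is the number of propagators joining it to $\alpha$. By Lemma \ref{lem:tight}(iii), whenever $H$ is divided into two connected sets, one has weight at most one.

Choose a spanning tree of $H$ and direct each of its edges towards the heavier side. Some vertex $\beta$ has no outgoing edge, so each branch of the tree at $\beta$ has weight at most one. Suppose that a component of $H-\beta$ has weight at least two. Take a shortest chain of successively adjacent branches joining two branches of weight one. Its union is connected and has weight two. Its complement in $H$ is connected and has weight at least four, a contradiction. No component has weight zero either, since $\beta$ is not a cut vertex.

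Thus each leg $e$ of $\alpha$ leads either directly to $\beta$ or to its own component $H_e$ of $H-\beta$. Let $L_e$ be the set of legs of $\beta$ which are joined to $e$ or to $H_e$. These sets are non-empty and disjoint.

Let $u$ be a node of $\alpha$. Its face stays connected when $u$ is deleted. So this face has a node at $\beta$, unique by (i), which meets $L_e$ for every leg $e$ at $u$. It follows that $T_\beta$ has at least four nodes of degree at least three. It is therefore 3-connected.

If some $H_e$ exists, apply (iii) at $\beta$ to $H_e$ and its complement. At least five legs of $\beta$ lie outside $L_e$, so $|L_e|=1$. Then two propagators cut off $H_e$, contrary to primality. Hence $\alpha$ and $\beta$ are the only vertices. By (i), each face contains one node of each, so the gluing is an isomorphism. The diagram is a melon.

\subsection{Prime diagrams with cycles and bonds}

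Suppose that all vertices are cycles or bonds, and that both types occur. Some propagator $e$ joins a cycle $\alpha_1$ to a bond $\alpha_n$. Let $x,y$ be its faces, and take a sweep $\alpha_1,\dots,\alpha_n$.

For $1\le k<n$ we define a graph $N_k$. Its edges are the propagators other than $e$ which run from the first $k$ vertices to the rest. Its nodes are faces, and each edge joins the two faces of its strands. Then $N_1$ is a path from $x$ to $y$ of length at least two, while $N_{n-1}$ consists of parallel edges from $x$ to $y$.

We pass from $N_{k-1}$ to $N_k$ by replacing the incoming legs $I$ of $\alpha_k$ by its outgoing legs $J$. These sets share two nodes. So they are two paths with the same ends, or two sets of parallel edges with the same ends.

An inner node of a path $I$ is the unique sink of its face. That face contains neither $e$ nor any edge of $N_{k-1}$ outside $I$, because following such a strand forwards would lead to a second sink. The same holds for inner nodes of $J$ in $N_k$, using sources. Each step therefore changes either the multiplicity of an edge, or the length of a path whose inner nodes have degree two and differ from $x,y$. By induction, every edge of $N_k$ lies on a simple path from $x$ to $y$.

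In $N_1$, some node other than $x,y$ lies on all such paths. In $N_{n-1}$ this is false. Let $k$ be the first index where it fails, and let $z$ be such a node for $N_{k-1}$. Then $z$ must be an inner node of $I$. So $J$ is a path, and every path from $x$ to $y$ in $N_k$ runs through it. The failure forces $J$ to be a single edge $f$ from $x$ to $y$. This is then the only simple path, so it is all of $N_k$. Hence $e$ and $f$ disconnect the diagram, a contradiction.

All the vertices thus have the same type. For cycles $\omega=2-\chi(\Delta)$, and for bonds $\omega=2-F$. This completes the proof of Theorem \ref{thm:lead}. \qed

\section{Summing the leading diagrams}\label{sec:sum}

\subsection{Auxiliary matrices}

Fix a finite set of 2-connected interactions. Let $g_+$ and $g_-$ be the couplings of the digons $\sum M_{ij}M_{ij}$ and $\sum M_{ij}M_{ji}$. Decompose every other $T$ into its Tutte pieces $\nu$, and write $g_T=\prod_\nu h_\nu$ with formal variables $h_\nu$.

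For each virtual edge $u$, choose a direction and introduce two matrices $A^u,B^u$, one for each piece containing $u$. Their only non-zero propagator is $\la A^u_{ij}B^u_{kl}\ra=\delta_{ik}\delta_{jl}$. The piece $\nu$ defines an interaction $h_\nu D^{-a(\nu)}\cO_\nu$, with $M$ on its real edges and these matrices on its virtual edges.

In a diagram of this auxiliary model, each component formed by the virtual propagators is a covering of a Tutte tree, and so is a copy of it. The diagrams are therefore exactly the expansions of the original diagrams, with the same weights.

Two propagators of a block disconnect it exactly when they lie on the same cycles. This is an equivalence relation, and we call a class with at least two elements a \emph{ring}. The following is proved in Appendix \ref{app:virt}.

\begin{lemma}\label{lem:virt}
A leading block of the auxiliary model is the expansion of a block if and only if every virtual propagator belongs to a ring.
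\end{lemma}

\subsection{Contributions of the four kinds}

Suppose that there are $m$ matrices in all. We call these matrices and their transposes \emph{letters}. A leg read in a given direction carries a letter, and reversing the direction transposes the letter. Let $G$ range over symmetric $2m\times2m$ matrices, indexed by letters, which are unchanged when both letters are transposed. We use $G$ as a propagator by assigning $G_{pp'}$ to two glued legs whose letters, read in matching directions, are $p,p'$.

The bare propagator is $Q=Q_{\rm real}+Q_{\rm virt}$. Up to the symmetries just stated, its non-zero entries are
\begin{equation}
(Q_{\rm real})_{MM}=C^+\,,\qquad(Q_{\rm real})_{MM^T}=C^-\,,\qquad(Q_{\rm virt})_{A^uB^u}=1\,.
\end{equation}
Let $\Psi_{\rm dig},\Psi_{\rm pl},\Psi_{\rm sc},\Psi_{\rm mel}$ be the sums of the prime diagrams of the four kinds, with propagator $G$ and with the factor $D^2$ removed. Two of them are explicit polynomials:
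\begin{align}
\Psi_{\rm dig}(G)&=g_+G_{MM}+g_-G_{MM^T}\,,\\
\Psi_{\rm mel}(G)&=\frac12\sum_{\nu,\nu'}h_\nu h_{\nu'}\sum_{\sigma:\nu\to\nu'}\ \prod_{e\in\nu}G_{p(e)\,p(\sigma e)}\,.\label{mel}
\end{align}
Here $\nu,\nu'$ are 3-connected pieces, $\sigma$ runs over isomorphisms of undirected graphs, and $p(\sigma e)$ is read in the direction induced from $e$.

The other two come from standard models. The cycle pieces are single traces, so $\Psi_{\rm pl}$ is the sum of the prime planar diagrams of an $O(D)$ invariant $m$-matrix model. The bond pieces couple only the $2m$ entries in positions $ij$ and $ji$. Thus $2\Psi_{\rm sc}$ is the sum of the prime diagrams of the $2m$-dimensional formal integral for one pair $i<j$.

\subsection{Summing all contributions}

\begin{theorem}\label{thm:sol}
For any finite set of 2-connected dressed interactions, put
\begin{equation}
\Psi(G)=\Psi_{\rm dig}(G-Q)+\Psi_{\rm pl}(G)+\Psi_{\rm sc}(G)+\Psi_{\rm mel}(G-Q_{\rm virt})\,.
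\end{equation}
As a formal power series, $\Phi_0$ is the value of
\begin{equation}\label{var}
\tfrac14\tr\log(Q^{-1}G)-\tfrac14\tr(Q^{-1}G-1)+\Psi(G)
\end{equation}
at its unique formal stationary point with $G=Q$ at zero coupling. This point solves
\begin{equation}\label{dyson}
G^{-1}=Q^{-1}-\Sigma(G)\,,\qquad\text{where }\ d\Psi=\tfrac14\tr(\Sigma\,dG)
\end{equation}
and $\Sigma$ has the symmetries of $G$. Its entries $G_{MM}$ and $G_{MM^T}$ are the limits of $\la M_{12}M_{12}\ra_{\rm conn}$ and $\la M_{12}M_{21}\ra_{\rm conn}$.
\end{theorem}

\begin{proof}
Equation (\ref{dyson}) is the stationarity condition, and iteration gives its unique formal solution.

Deleting a ring of $k$ propagators leaves $k$ cyclically arranged parts. Cutting all rings and closing up the parts gives the prime summands of a block. The primes and the rings form a tree, in which a ring is adjacent to the $k$ primes that it joins. This is the usual skeleton decomposition \cite{CJT}.

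Each line of a prime is either a bare propagator or carries a chain of insertions, which forms a ring. By Theorem \ref{thm:lead} and Lemma \ref{lem:virt}, $\Phi_0$ is the sum over all such trees of primes of the four kinds, with two restrictions.
\begin{itemize}
\item The line of a closed digon cannot be bare, since the result would not be a block.
\item No line of a prime can be a bare virtual propagator. For planar and scalar primes this is automatic, since adjacent Tutte pieces are never both cycles or both bonds.
\end{itemize}
These are the two subtractions in $\Psi$.

A chain of insertions acts on a pair of indices as a combination of the identity and the transposition, whose traces are $D^2$ and $D$. The trace over all fields is therefore $\frac12D^2\tr$ at leading order. In particular, opening one line of a prime whose other lines carry $G$ gives the insertion $\Sigma$ of (\ref{dyson}). Summing chains gives $G=Q+Q\Sigma Q+\cdots$, which is (\ref{dyson}).

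The sums over diagrams with a marked prime, a marked ring, or a marked adjacent pair are respectively
\[
\Psi(G)\,,\qquad\sum_{k\ge2}\frac1{4k}\tr(Q\Sigma)^k\,,\qquad\sum_{k\ge2}\frac14\tr(Q\Sigma)^k\,.
\]
A tree has one more vertex than it has edges. So $\Phi_0$ is the first plus the second minus the third. We may include $k=1$ in both sums, and the result is (\ref{var}).

Finally, stationarity gives $\partial\Phi_0/\partial g_+=G_{MM}-C^+$, and similarly for $g_-$. The last assertion follows from (\ref{limcum}).
\end{proof}

\section{A selection of examples}\label{sec:ex}

\subsection{The general cubic and quartic model}

The 2-connected directed graphs with three edges are two bonds and two triangles. Those with four edges are three bonds, four squares, and seven triangles with one edge doubled. So $\Phi_0$ involves just 18 of the 348 dressed cubic and quartic couplings, besides the two digon couplings. A triangle with a doubled edge is the 2-sum of a triangle and a bond. A 3-connected graph needs six edges, so there are no melons. The leading order of this model is a planar multi-matrix model coupled to a scalar integral through (\ref{dyson}).

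\subsection{A bare action with all three kinds of interaction}

Let $C$ be the identity and put $X=(M+M^T)/\sqrt2$. Fix $\ell\ge4$ such that $q=\binom\ell2$ is even, and let
\begin{equation}\label{bare}
U=\lambda_1D^{1-\ell/2}\sum_{i_1<\dots<i_\ell}\ \prod_{b<b'}X_{i_bi_{b'}}-\frac{\lambda_2}{8D}\tr X^4-\frac{\lambda_3}4\sum_{i<j}X_{ij}^4\,.
\end{equation}
The $\lambda$'s are proportional to $t$ and independent of $D$. No counterterms are added.

\begin{theorem}\label{thm:ex}
Order by order in the $\lambda$'s, the model (\ref{bare}) has tame cumulants, and $G=\lim\la X_{12}^2\ra$ exists. Together with three auxiliary series $\Lambda_{\rm pl},\Lambda_{\rm sc},\rho$, all equal to one at zero coupling, it is determined by
\begin{gather}
\Lambda_{\rm pl}+\Lambda_{\rm sc}+\frac{\lambda_1^2\,G^{q-1}}{(\ell-2)!}=1+\frac1G\,,\label{ex1}\\
\Lambda_{\rm pl}\,\rho+3\lambda_2\rho^2=1\,,\qquad G=\frac{\rho\,(4-\Lambda_{\rm pl}\,\rho)}3=\frac{\int x^2e^{-\Lambda_{\rm sc}x^2/2-\lambda_3x^4/4}dx}{\int e^{-\Lambda_{\rm sc}x^2/2-\lambda_3x^4/4}dx}\,.\label{ex2}
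\end{gather}
For $\lambda_2=\lambda_3=0$ the limit is melonic:
\begin{equation}\label{ex3}
G=1+\frac{\lambda_1^2\,G^q}{(\ell-2)!}\,,\qquad\lim_{D\to\infty}\frac{\log\cZ}{D^2}=\frac14\Big(\log G-\frac{q-1}q(G-1)\Big)\,.
\end{equation}
\end{theorem}

\begin{proof}
The action is even, so odd cumulants vanish. Assume that the cumulants are tame below order $t^k$. We show that the tensors $\Gamma_n=\nabla^nW(0)$ are tame at order $t^k$; Theorem \ref{thm:exp}(b) then continues the induction. For tame $\Gamma_n$ and 2-connected $T$, the coupling $g_T$ is a fixed multiple of $D^{a(T)}\Gamma_n[T]$, up to $o(1)$.

Consider the first term of $U$, and a proper subgraph $T$ of the complete graph $K_\ell$. Its entry is a sum over $O(D^{\ell-v(T)})$ choices of the remaining indices. Each summand is the expectation of the remaining edges, which is a sum of products of cumulants over partitions of those edges into sets $B_j$. The $B_j$ are simple graphs with an even number of edges, so $r_j=2a(B_j)\ge2$. Put $r=\sum_jr_j$.

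Choose a splitting $I,J$ of $T$ with $s(I,J)=c(T)$, and put $p=v(I)-2$ and $p'=v(J)-2$. The partition contributes
\begin{equation}\label{expo}
O\big(D^{(\ell-2-p-p'-r)/2}\big)
\end{equation}
to $D^{a(T)}\Gamma_n[T]$. Let $f(x)=\binom{x+2}2$, so that $f(x)+f(y)=f(x+y)+1-xy$. Counting edges gives
\[
f(\ell-2)=q\le f(p)+f(p')+\sum_jf(r_j)\le f(p+p'+r)+2<f(p+p'+r+1)\,.
\]
Thus (\ref{expo}) is bounded. If $T$ is 2-connected, take $I$ to be one edge, so that $p=0$ and $p'=v(T)-2\ge1$. Then $q\le f(p')+f(r)<f(p'+r)$, and (\ref{expo}) tends to zero. The only 2-connected coupling which survives from this term is that of $K_\ell$ itself.

Write $\hat Y=(Y+Y^T)/\sqrt2$. The trace term contributes to $W$ a copy of itself and
\[
-\frac{\lambda_2}{8D}\Big(4\sum\hat Y_{ij}\hat Y_{jk}\la(X^2)_{ki}\ra+2\sum\hat Y_{ij}\hat Y_{kl}\la X_{jk}X_{li}\ra\Big)\,.
\]
Tameness gives $\la(X^2)_{ki}\ra=D\la X_{12}^2\ra\delta_{ki}+O(1)$. The first sum therefore yields $-\frac12\lambda_2\la X_{12}^2\ra\tr\hat Y^2$, plus digons and two-edge paths with coefficients $O(1/D)$. These are tame. The second sum is tame because $a$ differs by at most one between graphs with the same nodes, and its digon entries are $O(1/D)$. The last term of $U$ contributes a copy of itself and $-\frac32\lambda_3\la X_{12}^2\ra\sum_{i<j}\hat Y_{ij}^2$, both tame. This completes the induction. With (\ref{limcum}), it also shows that $G$ exists.

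Now apply Theorem \ref{thm:sol}. Only the symmetric part of $M$ interacts, and (\ref{mel}) gives $\Psi_{\rm mel}=\lambda_1^2G^q/(2\,\ell!)$. If the covariance is $\Lambda^{-1}$ times the identity, (\ref{dyson}) reads
\[
\frac1G=\Lambda-\sigma_2(G)-\sigma_3(G)-\frac{\lambda_1^2\,G^{q-1}}{(\ell-2)!}\,.
\]
Here $\sigma_2$ collects the planar primes and the digon term proportional to $\lambda_2$, and $\sigma_3$ collects the scalar primes and the digon term proportional to $\lambda_3$. Each $\sigma_i$ depends only on $G$ and $\lambda_i$.

Set $\Lambda=1$, $\Lambda_{\rm pl}=1/G+\sigma_2(G)$ and $\Lambda_{\rm sc}=1/G+\sigma_3(G)$. This gives (\ref{ex1}). The definition of $\Lambda_{\rm pl}$ is the same Dyson equation for the model with only $\lambda_2$ and with $\Lambda=\Lambda_{\rm pl}$. So $G$ is the two-point function of the planar quartic model, given in \cite{BIPZ}. Likewise it is the two-point function of the model with only $\lambda_3$ and $\Lambda=\Lambda_{\rm sc}$, whose entries are independent. This proves (\ref{ex2}).

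For $\lambda_2=\lambda_3=0$ we have $\Lambda_{\rm pl}=\Lambda_{\rm sc}=1/G$, which gives the first equation of (\ref{ex3}). Integration by parts gives $q\la U\ra=\binom D2(\la X_{12}^2\ra-1)$. Hence $D^{-2}\lambda_1\partial_{\lambda_1}\log\cZ\to(G-1)/(2q)$, which integrates to the second equation.
\end{proof}

As a check, take $\ell=4$. Then (\ref{ex3}) gives $\lambda_1^2/48+\lambda_1^4/32+\cdots$ for the free energy. The first term is half the variance of $U$, divided by $D^2$. The second comes from the pairs of complete graphs sharing one edge, of which there are asymptotically $D^6/16$. Each pair contributes $12\lambda_1^4D^{-4}$ to the fourth cumulant of $U$, and $12/(16\cdot4!)=1/32$.

\section{Summary and Outlook}

In terms of dressed couplings, the perturbation theory of the general permutation invariant matrix model has a large $D$ expansion. For 2-connected interactions, 't~Hooft's surfaces are replaced by two-dimensional complexes. The three types of piece in Tutte's decomposition give the three types of leading behaviour: cycles give spheres, bonds give scalar integrals, and 3-connected graphs give melons. They communicate only through two-point functions.

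The results are perturbative. We have not determined the couplings for which the integrals converge, a question also raised in \cite{R}, or when the convergent integrals follow the formal series. Theorem \ref{thm:sol} is a reduction to planar multi-matrix models, which need not be solvable in closed form. A general dressed interaction corresponds to a bare action with counterterms, and it would be useful to characterise the bare actions which, like (\ref{bare}), need none.

The interactions which are not 2-connected, and the parameters $\Lambda_H$ and $\Lambda_{V_0}$, enter $\Phi$ at order $D$ or below. Classifying their diagrams is a natural next step. It would also be interesting to study the quantum mechanical version of (\ref{bare}), where planar and melonic dynamics should compete within a single matrix.

\appendix

\section{Vertex renormalisation}\label{app:vr}

We prove Lemma \ref{lem:vr}. Expand in Feynman diagrams with the bare interaction $U$. In a connected diagram, the propagators which join distinct vertices fall into maximal subdiagrams without a cut vertex. Each is a block or a single propagator, and they are glued at cut vertices in a tree-like way.

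Mark one such subdiagram $B$. The rest of the diagram consists of disjoint parts, one attached to each vertex of $B$. At a vertex with $n$ legs in $B$, the attached part is an arbitrary connected diagram with a marked vertex having $n$ free legs. These diagrams sum to $\la\nabla^nU\ra=\nabla^nW(0)=\Gamma_n$. So the sum over connected diagrams with $B$ marked is the amplitude of $B$ with interaction $W$.

The tensor $\tilde\kappa_n$ is the sum of the connected diagrams with $n$ external legs and at least one vertex. Contracting with $\delta_T$ attaches these legs to a new vertex. This vertex is not a cut vertex and is not joined to itself, so its legs lie in a single block. Marking that block gives (\ref{cum}).

If a connected diagram has $N$ vertices and its subdiagrams $B$ have $|B|$ vertices, then $N-1=\sum_B(|B|-1)$. Sum this identity over connected vacuum diagrams with their amplitudes. The left side gives $\la U\ra-\log\cZ$. On the right, the blocks give the last term of (\ref{ent}), and the single propagators give $\frac12\Gamma_1\cdot C\Gamma_1$. Gaussian integration by parts gives $\la M\ra=C\Gamma_1$, and (\ref{ent}) follows. \qed

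\section{Virtual propagators and rings}\label{app:virt}

We prove Lemma \ref{lem:virt}. Suppose that a virtual propagator $u$ belongs to no ring. It is then a bare line of a prime summand. Its ends are not both cycles or both bonds, so by Theorem \ref{thm:lead} this prime is a melon. Every other line of the melon, with its insertions, contains a real propagator, because the virtual ones form a forest. Once $u$ is contracted, real propagators on two different lines lie on no common cycle. Further contractions do not change this. So the original diagram is not a block.

Now suppose that every virtual propagator belongs to a ring. We claim that two virtual propagators in the same copy of a Tutte tree belong to different rings. If not, choose a closest pair $u,u'$ in a common ring, and let $u,w_1,\dots,w_r,u'$ be the path between them in the tree. Cutting $u,u'$ leaves two connected parts: a part $R$ containing the inner vertices of the path, and a part $R'$ containing its ends.

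If $r=0$, the common vertex of $u,u'$ has a third leg, which leads to another vertex of $R$. It is then a cut vertex, which is impossible.

If $r>0$, let $f$ be another propagator in the ring of $w_1$. By minimality, $f$ is not on the path, and $w_1$ is not in the ring of $u$. Closing the path through $R'$ gives a cycle containing $w_1$, so $f$ lies in $R'$. But there is also a cycle through $w_1$ which avoids $u$, and hence avoids $u'$. It lies in $R$ and misses $f$. This contradiction proves the claim.

Contracting one propagator of a ring preserves the property that any two propagators lie on a common cycle. Indeed, a cycle which avoids that propagator stays on one side of a cut through it, so it contains at most one of its ends. By the claim, we can contract all the virtual propagators of one tree in this way and still have a block. The vertex obtained is therefore not a cut vertex and is not joined to itself. Contracting the other trees affects neither fact. This holds for every vertex of the original diagram, which is thus a block. \qed

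\end{document}
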